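# Sign Preservation in Federated Propensity-Weighted Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian weighting combines regressions fitted at separate sites, and it reproduces the pooled fit when the sites have the same coefficients. This paper asks whether it keeps the sign of a treatment effect when they do not. We study large-sample limits of inverse propensity-weighted logistic regressions with correct propensity scores and possibly misspecified outcome models. If the average effect is zero at every site, Hessian weighting returns zero. With at least one covariate, any continuous, coordinate-free weighting with this property that is built from the Hessian and score covariance must be proportional to the Hessian at such sites.

A nonzero effect can nevertheless be reversed, even in balanced randomized trials, and we find two sharp thresholds. For a common odds ratio, a range of fitted risks rules out reversal if and only if the Jeffreys divergence between its endpoints is at most 2. For log odds ratios that share a sign and have size at most 2, reversal is ruled out if a Cochran-type statistic does not exceed the information at the least informative site, and no larger multiple suffices.

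**Keywords:** Federated Learning, Propensity Scores, Meta-Analysis, Simpson's Paradox

## 1 Introduction

When patient records cannot leave the institutions that hold them, a multi-site study has to be assembled from summaries. Xiong et al. (2021) propose that each site fit an inverse propensity-weighted maximum likelihood estimator (IPW-MLE), and that the coefficient vectors be averaged with their Hessians as weights. In their study of alpha blockers, the resulting treatment coefficient falls between the two site estimates, while inverse variance weighting (IVW) falls outside. Their theory assumes that the federated coefficients have the same limit at every site, apart from an extension covering linear models.

We ask what survives without that assumption. *If a treatment raises risk at every site, must the federated coefficient say so?*

For the pooled IPW-MLE with correct propensity scores, the answer is yes, however wrong the outcome model is. For its federated version, the answer is no. Consider two equally large trials with 1:1 randomization. Treatment raises risk from 10% to 20% in one, and from 80% to 90% in the other. Both odds ratios are 2.25, and the pooled odds ratio is 1.49. Hessian weighting of the intercept and treatment coefficient gives 0.82.

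Several lines of work bear on this example. Hessian weighting and its relatives are known to match pooled estimators under common parameters (Lin and Zeng, 2010, Lin and Xi, 2011, Jonker et al., 2024), and Montagnani et al. (2026) add third derivatives for accuracy. Khellaf et al. (2024) compare federated estimators in heterogeneous trials with linear outcome models. These analyses do not give sign guarantees for logistic fits.

A second line studies anomalies of aggregation. Matrix-weighted averages can leave the coordinatewise range of their inputs (Chamberlain and Leamer, 1976). Unequal allocation produces Simpson's paradox across trials (Rücker and Schumacher, 2008), and linear regressions can weight heterogeneous effects negatively (de Chaisemartin and D'Haultfœuille, 2020). Under equal allocation, ignoring a prognostic factor merely attenuates an odds ratio (Gail et al., 1984). The reversal above arises because each weight depends on the estimate it multiplies, which is also the source of the Hauck and Donner (1977) effect. To our knowledge, its extent has not been determined.

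We obtain four results, all for logistic working models with correct propensity scores in large samples.

First, Hessian weighting never creates an effect from sites that have none. With at least one covariate, this property characterizes it at such sites, up to scalar factors, among continuous coordinate-free weightings.

Second, suppose the sites have a common odds ratio and all fitted risks lie in $[r_-,r_+]$. The sign is guaranteed exactly when
$$(r_+-r_-)(\operatorname{logit}r_+-\operatorname{logit}r_-)\le 2 .$$
The threshold does not depend on the number of sites, the number of covariates, or their distributions.

Third, for unequal log odds ratios of size at most 2, we give a sharp condition that can be computed from the shared summaries. Two sites are safe if their fitted baseline odds differ by at most a factor of $e$. For three sites, no factor greater than one is safe.

Fourth, federating only the treatment coefficient yields a positively weighted sum of the sites' average treatment effects, with weights close to proportional to sample size when odds ratios are moderate. Under a common correct model with known propensity scores, we bound the precision this choice gives up.

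Section 2 sets out the model. Section 3 contains the first three results and Section 4 the fourth. Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model, Assumptions, and Weighting Methods

### 2.1 Model Setup

Site $k\in\{1,\dots,D\}$ holds $n_k$ independent draws of $(X,W,Y)$ from $\mathbb P^{(k)}$, with covariates $X\in\mathbb R^d$, binary treatment $W$, and binary outcome $Y=Y(W)$. Sites are independent, and $n=\sum_k n_k$. Write $e_k(x)$ for the propensity score and $\tau_k=\mathbb E^{(k)}[Y(1)-Y(0)]$ for the average treatment effect (ATE).

**Assumption 1.** *At every site:*

1. *Treatment is unconfounded given $X$, and $\eta\le e_k(X)\le1-\eta$ for some $\eta>0$.*
2. *$X$ is bounded with nonsingular covariance, and $0<\mathbb E^{(k)}[Y(w)\mid X]<1$ for $w=0,1$.*
3. *$n_k/n\to p_k>0$.*
4. *The propensity score is known or is estimated uniformly consistently.*

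Assumption 1 is in force throughout. The sites may differ in every other respect. The ATE of the combined population is $\tau=\sum_kp_k\tau_k$.

### 2.2 Estimation at a Single Site

Let $\sigma(t)=1/(1+e^{-t})$ and $v=\sigma(1-\sigma)$. Center the treatment as $T=W-\frac12$, and put $Z=(1,X^\top,T)^\top$. The ATE weight is $\varpi=W/e_k(X)+(1-W)/(1-e_k(X))$. The population objective of IPW-MLE is
$$\ell^{(k)}(\beta)=\mathbb E^{(k)}\big[\varpi\{Y\beta^\top Z-\log(1+e^{\beta^\top Z})\}\big].$$
It is strictly concave and tends to $-\infty$ as $|\beta|\to\infty$, so it has a unique maximizer $\beta^{(k)}=(\alpha^{(k)},b_k)$. Here $b_k$ is the treatment coefficient.

We call $f_k(x)=(1,x^\top)\alpha^{(k)}$ the *baseline log odds*. It lies midway between the two arms. The *fitted risks* of site $k$ are $\sigma(f_k(x)\pm b_k/2)$ for $x$ in that site's support. The negative Hessian and the score covariance are
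$$H^{(k)}=\mathbb E^{(k)}[\varpi\,v(Z^\top\beta^{(k)})ZZ^\top],\qquad \Gamma^{(k)}=\mathbb E^{(k)}[\varpi^2\{Y-\sigma(Z^\top\beta^{(k)})\}^2ZZ^\top].$$

Maximizers of concave functions converge when the functions converge pointwise to a limit with a unique maximizer (Newey and McFadden, 1994, Theorem 2.7). Hence the sample versions of $\beta^{(k)}$, $H^{(k)}$ and $\Gamma^{(k)}$ are consistent, and we work with these limits.

The next fact is known (Wooldridge, 2007; see also Rosenblum and van der Laan, 2009).

**Lemma 1.** *For every site, $\tau_k=\mathbb E^{(k)}[\sigma(f_k+b_k/2)-\sigma(f_k-b_k/2)]$. Hence $b_k$ has the sign of $\tau_k$. Likewise, the treatment coefficient that maximizes the pooled objective $\sum_kp_k\ell^{(k)}$ has the sign of $\tau$.*

### 2.3 Weighting Methods

A *sharing pattern* is a set of coordinates, including the treatment coefficient, that are forced to agree across sites. Hessian weighting, with the zero-padding of Xiong et al. (2021), solves
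$$\min_{\beta_1,\dots,\beta_D}\ \sum_kp_k(\beta_k-\beta^{(k)})^\top H^{(k)}(\beta_k-\beta^{(k)})\tag{1}$$
subject to that agreement. Let $b^{\rm fed}$ be the resulting treatment coefficient. It is unaffected by our centering of $W$. We write $b^{\rm res}$ when all coordinates are shared, which is their restricted estimator. We write $b^{\rm tr}$ when only the treatment coefficient is shared, which is the unrestricted estimator in their application.

More generally, a *weighting rule* is a continuous map $M(H,\Gamma)$ from pairs of positive definite matrices to positive definite matrices. It is required to be coordinate-free:
$$M(A^\top HA,A^\top\Gamma A)=A^\top M(H,\Gamma)A\quad\text{for all invertible }A.$$
With $M_k=M(H^{(k)},\Gamma^{(k)})$, the rule returns $(\sum_kp_kM_k)^{-1}\sum_kp_kM_k\beta^{(k)}$. Examples are $M=H$, the IVW rule $M=H\Gamma^{-1}H$, and their convex combinations.

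A site is a *balanced trial* if $e_k\equiv\frac12$ and its own logistic model is correct. Then $\varpi$ is constant and $\Gamma^{(k)}=2H^{(k)}$. Our sign reversals all use balanced trials, so they also apply to IVW and to Hessian weighting of ordinary logistic regressions.

## 3 Sign Results for Hessian Weighting

### 3.1 No Effect at Any Site

Call a site *null* if $\tau_k=0$. Effects on individual patients need not vanish.

**Theorem 1 (Preservation of the Null).**

*(a) If every site is null, then $b^{\rm fed}=0$ for every sharing pattern.*

*(b) Let $d\ge1$. A weighting rule returns a zero treatment coefficient for all collections of null sites if and only if $M(H,\Gamma)$ is a scalar multiple of $H$ at every null site.*

IVW is the variance-minimizing combination under a common parameter, so one might hope to interpolate between it and Hessian weighting. Part (b) shows that every nontrivial interpolation can report an effect that exists at no site.

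### 3.2 A Common Odds Ratio

For $0<r_-<r_+<1$, let
$$J=(r_+-r_-)(\operatorname{logit}r_+-\operatorname{logit}r_-).$$
This is the Jeffreys divergence, or symmetrized Kullback–Leibler divergence, between Bernoulli laws with means $r_-$ and $r_+$.

**Condition 1 (Common Odds Ratio and Risk Range).** *All $b_k$ equal some $b\neq0$, and all fitted risks lie in $[r_-,r_+]$.*

**Theorem 2 (Sharp Threshold for a Common Odds Ratio).**

*(a) If Condition 1 holds and $J\le2$, then for every sharing pattern*
$$\left|\frac{b^{\rm fed}}{b}-1\right|<\frac J2 .$$
*In particular, $b^{\rm fed}$ has the sign of $b$.*

*(b) For every $[r_-,r_+]$, there are pairs of balanced trials with one covariate that satisfy Condition 1 and make $b^{\rm fed}/b$ arbitrarily close to $1-J/2$. The slope is shared, and the intercept may be shared or site-specific. In particular, the sign can be reversed whenever $J>2$.*

The widest safe range symmetric about one half is approximately 17.6% to 82.4%. The range from 1% to 45% is also safe. If fitted risks lie between 0.5% and 10%, a common log odds ratio is recovered to within 15%, even when covariates act in opposite directions at different sites.

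### 3.3 Unequal Odds Ratios

When only the signs of the $b_k$ agree, what matters is how much the baseline models differ. Let $I_k$ be the intercept's diagonal entry in $p_kH^{(k)}$, and let
$$Q=\min_{\alpha_1,\dots,\alpha_D}\sum_kp_k(\alpha_k-\alpha^{(k)})^\top H^{(k)}_{\alpha\alpha}(\alpha_k-\alpha^{(k)}),$$
where the minimum respects the sharing pattern. In balanced trials, $nQ/2$ is a Cochran-type heterogeneity statistic for the baseline coefficients. If the outcome is also rare, $nI_k/2$ is approximately the number of events at site $k$.

**Condition 2 (Common Sign).** *Either all $b_k\in(0,2]$ or all $b_k\in[-2,0)$.*

**Theorem 3 (Sharp Threshold for Unequal Odds Ratios).**

*(a) If Condition 2 holds and $Q\le\min_kI_k$, then $b^{\rm fed}$ has the common sign. This holds for every sharing pattern.*

*(b) Fix $D\ge2$, the ratios among $I_1,\dots,I_D$, and $C>1$. There are balanced trials with these ratios that satisfy Condition 2 and $Q\le C\min_kI_k$, for which $b^{\rm res}$ has the opposite sign.*

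To express this in terms of predictions, let $\delta$ be the supremum of $|f_j(x)-f_k(x)|$ over pairs of sites and over $x$ in the union of the supports.

**Corollary 1 (Two Sites versus Three).**

*(a) For $D=2$, Condition 2 and $\delta\le1$ imply that $b^{\rm fed}$ has the common sign. For $b^{\rm res}$, the constant 1 cannot be increased.*

*(b) For every $\delta_0>0$ and every $[r_-,r_+]$, there are three balanced trials that satisfy Condition 2, have $\delta\le\delta_0$, and have all risks in $[r_-,r_+]$, for which $b^{\rm res}$ has the opposite sign.*

In the construction for (b), the single covariate has no effect at any site. Hessian weighting uses it to absorb a small baseline difference between two large sites. It then extrapolates the invented slope to a small third site, whose treatment effect receives a negative weight.

## 4 Federating Only the Treatment Coefficient

Let $w_k=1/[(H^{(k)})^{-1}]_{bb}$. Minimizing (1) over site-specific baselines gives
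$$b^{\rm tr}=\frac{\sum_kp_kw_kb_k}{\sum_kp_kw_k}.$$
Thus $b^{\rm tr}$ always lies between the site coefficients. The next result gives it a causal interpretation even when their signs differ.

**Theorem 4 (Interpretation and Cost).**

*(a) We have*
$$b^{\rm tr}=\frac{\sum_kp_k\lambda_k\tau_k}{2\sum_kp_kw_k},\qquad \frac{b_k}{\sinh b_k}\le\lambda_k\le\frac{b_k/2}{\tanh(b_k/2)},$$
*with $\lambda_k=1$ if $b_k=0$. If all $|b_k|\le B$, then $b^{\rm tr}$ has the sign of $\tau$ whenever one of $\sum_kp_k\max(\tau_k,0)$ and $\sum_kp_k\max(-\tau_k,0)$ exceeds $\cosh^2(B/2)$ times the other.*

*(b) Suppose the propensity scores are known, and all sites follow the same correct logistic model, with treatment coefficient $b$ and risks in $[r_-,r_+]$. Then the asymptotic variances of the sample estimators satisfy*
$$\operatorname{Avar}(\hat b^{\rm tr}-\hat b^{\rm res})\le\frac{1-\eta}{\eta}\,\sinh^2\!\Big(\frac{b\,(r_+-r_-)}2\Big)\operatorname{Avar}(\hat b^{\rm res}).$$

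For odds ratios between $1/2$ and $2$, every $\lambda_k$ lies between 0.92 and 1.04. Part (a) is a covariate-adjusted, quantitative form of the observed-minus-expected approximation of Yusuf et al. (1985).

Part (b) complements Proposition 1 of Xiong et al. (2021), which shows that sharing more coefficients weakly improves the precision of the unweighted MLE. In balanced trials with odds ratio 2 and risks spanning ten percentage points, the factor on the right is about 0.0012.

Some slack in part (a) is unavoidable, even if sites send higher derivatives.

**Proposition 1 (Derivatives Do Not Determine the Combined Sign).** *Fix $r\ge2$. There are two pairs of equally large balanced trials, with $\tau>0$ in one pair and $\tau<0$ in the other, such that corresponding sites have identical $\beta^{(k)}$, $\Gamma^{(k)}$, and derivatives of $\ell^{(k)}$ at $\beta^{(k)}$ of orders $1,\dots,r$.*

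## 5 Numerical Examples

Table 1 reports limiting odds ratios for two equally large randomized trials without covariates.

**Table 1: Site, Pooled, and Federated Odds Ratios**

| Risks (control → treated) | Fractions treated | Sites | Pooled | IVW | Restricted | Treatment only |
|---|---|---|---|---|---|---|
| 80% → 80%; 20% → 20% | 0.8; 0.2 | 1; 1 | 1 | 5.28 | 1 | 1 |
| 10% → 20%; 80% → 90% | 0.5; 0.5 | 2.25; 2.25 | 1.49 | 0.82 | 0.82 | 2.25 |
| 1% → 2%; 10% → 10.1% | 0.5; 0.5 | 2.02; 1.01 | 1.11 | 0.95 | 0.95 | 1.10 |

In the first row, IVW creates an effect and Hessian weighting does not. The second row has $J\approx3.5$, beyond the threshold of Theorem 2. The third has a small $J$, but its effects are unequal and $\delta\approx2.05$. Rare outcomes alone therefore do not protect the restricted estimator.

## 6 Conclusion

With correct propensity scores, Hessian weighting of logistic IPW-MLEs preserves a null effect under arbitrary heterogeneity. It preserves a nonzero sign within the thresholds of Theorems 2 and 3, and can reverse it beyond them. Sharing only the treatment coefficient removes this possibility.

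The sign results concern limits of point estimates, and they do not validate any variance estimator under heterogeneity. We also do not claim that the bound of 2 in Condition 2 is the largest possible.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Unconfoundedness gives, for bounded $g$,
$$\mathbb E^{(k)}[\varpi g(X,T,Y)]=\mathbb E^{(k)}\big[g(X,\tfrac12,Y(1))+g(X,-\tfrac12,Y(0))\big].\tag{2}$$
Both $W$ and $1-W$ are linear combinations of $1$ and $T$. By (2), their score equations read $\mathbb E^{(k)}Y(1)=\mathbb E^{(k)}\sigma(f_k+b_k/2)$ and $\mathbb E^{(k)}Y(0)=\mathbb E^{(k)}\sigma(f_k-b_k/2)$. Subtract, and use that $\sigma$ is strictly increasing. The argument for the pooled objective is the same. ∎

### A.2 An Identity for Hessian Weighting

On the space of pairs $(k,x)$, define
$$f=f_k(x),\qquad h=b_k/2,\qquad v_\pm=v(f\pm h),\qquad \rho=\frac{v_--v_+}{v_-+v_+}.$$
Since $(\log v)'=1-2\sigma$,
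$$\rho=\tanh\theta,\qquad \theta=\tfrac12\log\frac{v_-}{v_+}=\int_{f-h}^{f+h}\big(\sigma(t)-\tfrac12\big)\,dt,\qquad|\theta|\le|h|.\tag{3}$$

Let $\mu$ be the probability measure proportional to $p_k(v_++v_-)\,d\mathbb P^{(k)}_X$. Write $\mathsf E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its expectation, inner product and norm. Let $1_k$ be the indicator of site $k$. By (2), $m_k:=\mathsf E1_k=I_k/\sum_jI_j$.

Let $\mathcal F$ be the space of baseline functions $(k,x)\mapsto(1,x^\top)\alpha_k$ allowed by the sharing pattern. It contains every affine function of $x$ alone. Let $P$ be the orthogonal projection onto $\mathcal F$, and let $P^\perp$ be the complementary projection. Then $\|P^\perp f\|^2=Q/\sum_jI_j$.

The following is a Frisch–Waugh–Lovell calculation.

**Lemma 2.** *For every sharing pattern,*
$$b^{\rm fed}=2\,\frac{\mathsf Eh-\langle P\rho,h\rho\rangle-\langle\rho,P^\perp f\rangle}{1-\|P\rho\|^2}.\tag{4}$$

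*Proof.* Let a candidate in (1) have baseline $g\in\mathcal F$ and treatment coefficient $2c$. By (2), its objective is proportional to
$$\mathsf E\big[(g-f)^2+(c-h)^2-2\rho(g-f)(c-h)\big].$$
The first-order conditions are $g=P(f+\rho(c-h))$ and $c=\mathsf Eh+\langle\rho,g-f\rangle$. Substitute the first into the second. The denominator in (4) is positive because $|\rho|<1$. ∎

**A construction used below.** Fix affine functions $f_k$ and a finitely supported $\mu$ with a nonsingular design at each site. For any $b_1,\dots,b_D$, balanced trials with $p_k\,d\mathbb P_X^{(k)}\propto d\mu/(v_++v_-)$ realize this $\mu$. As the $b_k$ tend to zero, $P$ stays fixed, and (3) gives $\rho=h\tanh(f/2)+o(h)$. Hence
$$b^{\rm fed}=\sum_k\omega_kb_k+o\big(\max_k|b_k|\big),\qquad \omega_k=m_k-\langle1_k\tanh(f/2),P^\perp f\rangle.\tag{5}$$
Suppose some $\omega_k<0$. Take $b_k=t$ and $b_j=\gamma t$ for $j\ne k$, choosing first $\gamma>0$ and then $t>0$ small. Every site coefficient is then positive and arbitrarily small, while $b^{\rm fed}<0$.

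### A.3 Proof of Theorem 1

(a) By Lemma 1, $h=0$, so $\rho=0$ and (4) vanishes.

(b) At a null site, (2) shows that $H$ is block diagonal with respect to $(\alpha,b)$. This proves sufficiency.

For necessity, fix a null site with coefficient $(\alpha,0)$. Let $\mathbf e$ be the treatment coordinate vector, and put
$$S=H^{-1/2}\Gamma H^{-1/2},\qquad N=H^{-1/2}M(H,\Gamma)H^{-1/2}=M(\mathrm{Id},S).$$

*Step 1: every eigenvector of $S$ is an eigenvector of $N$.* For a unit eigenvector $u$, the reflection $\mathrm{Id}-2uu^\top$ preserves both $\mathrm{Id}$ and $S$. Since the rule is coordinate-free, the reflection commutes with $N$, which proves the claim. In particular, $M$ is a multiple of $H$ at a balanced trial, where $S=2\,\mathrm{Id}$.

*Step 2: $\mathbf e$ is an eigenvector of $N$.* Pair the site with an equally large balanced trial that has a fixed covariate law and coefficient $(\alpha+a,0)$. Let $A_1$ and $A_2$ be the $\alpha\alpha$ blocks of the two weights, and let $q$ be the $\alpha b$ block of the first. The second weight is block diagonal by Step 1.

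By hypothesis, the rule returns $(\alpha+y,0)$ for some $y$. Its defining equations give $(A_1+A_2)y=A_2a$ and $q^\top y=0$. Thus
$$q^\top(A_1+A_2)^{-1}A_2a=0\quad\text{for all }a.$$
Replace $a$ by $ta$, divide by $t$, and let $t\to0$. The matrix $A_2$ tends to a positive definite limit that does not depend on $a$, so $q=0$. Both $M$ and $H$ are therefore block diagonal, which proves the claim.

*Step 3: generic sites.* Suppose no eigenvector of $S$ is orthogonal to $\mathbf e$. Since $N$ is symmetric, each eigenvector of $S$ then has the same $N$-eigenvalue as $\mathbf e$, so $N$ is scalar. Because $H^{1/2}\mathbf e$ is a multiple of $\mathbf e$, the supposition is equivalent to
$$\det\big[\mathbf e,\ H^{-1}\Gamma\mathbf e,\ \dots,\ (H^{-1}\Gamma)^{d+1}\mathbf e\big]\ne0.\tag{6}$$

*Step 4: approximation by generic sites.* Choose affinely independent points $x_0,\dots,x_d$ that are not atoms of the site's covariate law. Construct a law $\mathbb P^*$ on these points with a correct logistic model, coefficient $(\alpha,0)$, and distinct propensities $\pi_j\in(0,\frac12)$.

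Use the baseline values at the $x_j$, together with $b$, as coordinates. Let $a_j$ be the mass of $x_j$ times its outcome variance. Then $H^*$ is diagonal, the baseline block of $\Gamma^*$ is diagonal, and
$$H^*_{jj}=2a_j,\qquad\Gamma^*_{jj}=\frac{a_j}{\pi_j(1-\pi_j)},\qquad\Gamma^*_{jb}=\frac{a_j(1-2\pi_j)}{2\pi_j(1-\pi_j)}\neq0.$$
Suppose $\Gamma^*u=\lambda H^*u$ and $u_b=0$. The ratios $\Gamma^*_{jj}/H^*_{jj}$ are distinct, so at most one $u_j$ is nonzero. The treatment row then forces $u=0$. Hence $\mathbb P^*$ satisfies (6).

The mixture $(1-t)\mathbb P+t\mathbb P^*$ of the original law with $\mathbb P^*$ is a null site with coefficient $(\alpha,0)$. The two covariate laws are mutually singular, so the weights are unchanged and $(H,\Gamma)$ is affine in $t$. The determinant in (6) is therefore rational in $t$ and nonzero at $t=1$, so it has finitely many zeros. By Step 3, $N$ is scalar for all small $t>0$. By continuity, it is scalar at $t=0$. ∎

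### A.4 Proof of Theorem 2

**Lemma 3.** *Suppose $\theta$ takes values in an interval $[\theta_-,\theta_+]$ of length $R$. Let $\bar\rho$ and $s$ be the mean and standard deviation of $\rho=\tanh\theta$. Then*
$$2s\le(1-\bar\rho^2)\sinh R,\qquad s^2\le(1-\bar\rho^2)\tanh^2(R/2).$$

*Proof.* We use the classical bound that a variable in $[a,A]$ with mean $y$ has variance at most $(A-y)(y-a)$. For $a>0$, maximizing over $y$ gives the Kantorovich-type bound $\sinh(\frac12\log(A/a))$ on its coefficient of variation.

The ranges of $1+\rho$ and $1-\rho$ have endpoint ratios $e^{2R_1}$ and $e^{2R_2}$, with $R_1+R_2=R$. Therefore
$$\frac{2s}{1-\bar\rho^2}=\frac s{1+\bar\rho}+\frac s{1-\bar\rho}\le\sinh R_1+\sinh R_2\le\sinh R.$$
Writing $\bar\rho=\tanh\theta_0$, the variance bound also gives
$$\frac{s^2}{1-\bar\rho^2}\le\frac{\sinh(\theta_+-\theta_0)\sinh(\theta_0-\theta_-)}{\cosh\theta_+\cosh\theta_-}\le\frac{\sinh^2(R/2)}{\cosh^2(R/2)}.\qquad∎$$

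*Proof of (a).* By relabeling the arms, assume $b>0$. Put
$$l=\operatorname{logit}r_-,\qquad u=\operatorname{logit}r_+,\qquad\Delta=r_+-r_-,\qquad L=u-l-b\ge0,$$
so that $J=\Delta(b+L)$. Since $h$ is constant, (4) becomes
$$b^{\rm fed}-b=-\frac{2\langle P^\perp\rho,P^\perp f\rangle}{1-\|P\rho\|^2}.\tag{7}$$
The function $f$ takes values in $[l+h,u-h]$, an interval of length $L$. Since $\mathcal F$ contains the constants, $\|P^\perp f\|\le L/2$.

Let $R$ be the oscillation of $\theta$. The integral in (3) gives $R\le b\Delta$. Its derivative in $f$ is $\sigma(f+h)-\sigma(f-h)\le\Delta$, which gives $R\le L\Delta$. Averaging these bounds yields $R\le J/2\le1$. If $R=0$, then $P^\perp\rho=0$ and $b^{\rm fed}=b$. So assume $R>0$, which implies $L>0$.

Let $a=\|P^\perp\rho\|\le s$ and $A=1-\bar\rho^2-s^2$. The denominator in (7) is $A+a^2$. Since $\tanh^2(1/2)<1/2$, Lemma 3 gives $s^2\le A$. Thus $a/(A+a^2)$ is increasing on $[0,s]$, and Lemma 3 gives
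$$|b^{\rm fed}-b|\le\frac{La}{A+a^2}\le\frac{Ls}{1-\bar\rho^2}\le\frac L2\sinh R.$$

Comparing power series shows that $\sinh R<R/(1-R/2)$ for $0<R<2$. Also, $J\le2$ gives $R/2\le b\Delta/2\le b/(b+L)$. Hence
$$\sinh R<\frac{b\Delta}{1-b/(b+L)}=\frac{bJ}{L},$$
and $|b^{\rm fed}-b|<bJ/2$.

*Proof of (b).* Let $x\in\{-1,1\}$, and let $\mu$ be uniform on the four pairs $(k,x)$. For small $b>0$, set
$$f_k(x)=\tfrac12(l+u)+\tfrac12L(-1)^kx.$$
Realize $\mu$ by balanced trials as in Section A.2. Condition 1 holds.

Both $f-\mathsf Ef$ and $\rho-\bar\rho$ are multiples of $(-1)^kx$, which is orthogonal to $1_1$, $1_2$ and $x$. So $P\rho=\bar\rho$ and $P^\perp f=f-\mathsf Ef$, whether or not the intercept is shared. As $b\to0$, (3) shows that $\bar\rho\to0$ and that the two values of $\rho$ differ by $b\Delta+o(b)$. Therefore $\langle\rho,P^\perp f\rangle=bJ/4+o(b)$, and (7) gives $b^{\rm fed}/b\to1-J/2$. ∎

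### A.5 Proof of Theorem 3

(a) By relabeling the arms, assume $h_k=b_k/2\in(0,1]$. Put $t_k=\tanh h_k$. We first show that
$$t_k^2(1+h_k^2t_k^2)<h_k^2.\tag{8}$$
Let $z=t_k^2\in(0,0.6)$. The series for $\operatorname{artanh}$ gives $h_k^2/z\ge(1+z/3+z^2/5)^2\ge1+2z/3+z^2/2$. Thus
$$\frac{h_k^2(1-z^2)}{z}\ge1+z\Big(\frac23-\frac z2-\frac{2z^2}3-\frac{z^3}2\Big)>1,$$
because the bracket is decreasing and is positive at $z=0.6$. This is (8).

The hypothesis says that $\|P^\perp f\|^2\le m_k$ for every $k$. Since $P(h\rho)$ and $P^\perp f$ are orthogonal, Cauchy–Schwarz and (3) give
$$\begin{aligned}\langle\rho,P(h\rho)+P^\perp f\rangle^2&\le\|\rho\|^2\big(\|h\rho\|^2+\|P^\perp f\|^2\big)\\&\le\sum_km_k^2t_k^2(1+h_k^2t_k^2)+\sum_{j\ne k}m_jm_kt_j^2t_k^2h_k^2\\&<\Big(\sum_km_kh_k\Big)^2=(\mathsf Eh)^2.\end{aligned}$$
The last inequality uses (8), $t_j^2\le h_j$, and $t_k^2h_k^2\le h_k$. So the numerator of (4) is positive.

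(b) Give the sites the prescribed masses $m_j$, and let $m_k$ be the smallest. Under $\mu$, let $x$ be uniform on $\{\pm1\}$ at site $k$ and on $\{\pm A\}$ elsewhere. Set $f=Kx+\sqrt C\,x1_k$. Then $\|P^\perp f\|^2\le Cm_k$, which is the required bound on $Q$.

Here $P(x1_k)=\kappa x$, where $\kappa=m_k/\{m_k+(1-m_k)A^2\}$. By (5),
$$\omega_k=m_k\Big\{1-\sqrt C\,(1-\kappa)\tanh\frac{K+\sqrt C}2\Big\}.$$
This is negative for large $A$ and $K$, so the construction in Section A.2 applies. ∎

### A.6 Proof of Corollary 1

(a) Using $\alpha^{(2)}$ at both sites in the definition of $Q$ gives $Q\le\delta^2I_1$. Symmetrically, $Q\le\delta^2I_2$. Theorem 3(a) applies.

For sharpness, fix $\delta>1$. Let $x$ be uniform on $\{\pm1\}$ at both sites under $\mu$, and set $f_1=-K-\delta$ and $f_2=-K$. Then $P^\perp f=-(1-m_1)\delta$ at site 1, so
$$\omega_1=m_1\Big\{1-(1-m_1)\,\delta\tanh\frac{K+\delta}2\Big\}.$$
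This is negative for small $m_1$ and large $K$.

(b) Choose $c\neq0$ strictly between $\operatorname{logit}r_-$ and $\operatorname{logit}r_+$. Choose $\gamma$ of the opposite sign, with $2|\gamma|\le\delta_0$ and with $c\pm\gamma$ in the same open interval. Set $(f_1,f_2,f_3)=(c+\gamma,\,c-\gamma,\,c)$.

Give the sites $\mu$-masses $(1-m)/2$, $(1-m)/2$ and $m$. Let $x$ be uniform on $\{0,2\sqrt m\}$, $\{0,-2\sqrt m\}$ and $\{0,2\}$, respectively. Then
$$\mathsf Ex=m,\qquad\operatorname{Var}(x)=m(4-3m),\qquad\operatorname{Cov}(x,f)=\gamma(1-m)\sqrt m.$$
Since $\mathsf Ef=c$ and $x$ has mean 1 at site 3,
$$\omega_3=m\Big\{1+\frac{\gamma\tanh(c/2)\,(1-m)^2}{\sqrt m\,(4-3m)}\Big\}.$$
This is negative for small $m$. Apply Section A.2, with effects small enough to keep all risks in $[r_-,r_+]$. ∎

### A.7 Proof of Theorem 4

(a) By (2) and the Schur complement formula,
$$w_k=\min_{g\text{ affine}}\mathbb E^{(k)}\big[v_+(g+\tfrac12)^2+v_-(g-\tfrac12)^2\big].$$
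Minimizing pointwise gives a lower bound, and taking $g=0$ gives an upper bound:
$$\mathbb E^{(k)}\frac{v_+v_-}{v_++v_-}\le w_k\le\mathbb E^{(k)}\frac{v_++v_-}4.$$
Let $G_k=\mathbb E^{(k)}\sqrt{v_+v_-}$ and $h_k=b_k/2$. By (3), $v_++v_-=2\sqrt{v_+v_-}\cosh\theta$ with $|\theta|\le|h_k|$. Hence
$$\frac{G_k}{2\cosh h_k}\le w_k\le\frac{G_k\cosh h_k}2.$$

The identity $\sigma(f+h)-\sigma(f-h)=2\sqrt{v_+v_-}\,\sinh h$ and Lemma 1 give $\tau_k=2G_k\sinh h_k$. Setting $\lambda_k=2w_kb_k/\tau_k$ for $b_k\ne0$ yields the stated formula and bounds. The lower bound decreases in $|b_k|$ and the upper bound increases. Their ratio at $|b_k|=B$ is $\cosh^2(B/2)$, which proves the sign statement.

(b) For either sharing pattern, let $H_{\mathcal F}$ be the sum of the padded matrices $p_kH^{(k)}$. Let $Z_{\mathcal F}$ be the padded regressor, and put $\psi_{\mathcal F}=\mathbf e^\top H_{\mathcal F}^{-1}Z_{\mathcal F}$. The usual linear expansion of each site estimator about the common coefficient $\beta$ gives
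$$\hat b^{\rm fed}-b=\frac1n\sum_i\varpi_i\{Y_i-\sigma(\beta^\top Z_i)\}\psi_{\mathcal F,i}+o_p(n^{-1/2}).$$

Define $\langle\psi,\psi'\rangle_*=\sum_kp_k\mathbb E^{(k)}[\varpi v(\beta^\top Z)\psi\psi']$. In this inner product, $\psi_{\mathcal F}$ represents the functional that extracts the treatment coefficient from a linear predictor allowed by the pattern. Every restricted predictor is also allowed when only treatment is shared. Therefore $\langle\psi_{\rm tr},\psi_{\rm res}\rangle_*=\|\psi_{\rm res}\|_*^2$.

Minimizing the quadratic part of the objective in Lemma 2 over the baseline shows that
$$\|\psi_{\mathcal F}\|_*^{-2}=\tfrac14\big(1-\|P\rho\|^2\big)\sum_kI_k.$$
For either pattern, $\bar\rho^2\le\|P\rho\|^2\le\bar\rho^2+s^2$. By (3), we may take $R=|b|(r_+-r_-)$ in Lemma 3, which gives $\|\psi_{\rm tr}\|_*^2\le\cosh^2(R/2)\|\psi_{\rm res}\|_*^2$. Hence
$$\|\psi_{\rm tr}-\psi_{\rm res}\|_*^2=\|\psi_{\rm tr}\|_*^2-\|\psi_{\rm res}\|_*^2\le\sinh^2(R/2)\,\|\psi_{\rm res}\|_*^2.$$
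The asymptotic variance associated with $\psi$ is $\sum_kp_k\mathbb E^{(k)}[\varpi^2v(\beta^\top Z)\psi^2]$. It lies between $\|\psi\|_*^2/(1-\eta)$ and $\|\psi\|_*^2/\eta$, and the claim follows. ∎

### A.8 Proof of Proposition 1

On $[0,1]$, let $g(x)=\sigma(x+\frac12)-\sigma(x-\frac12)$. Let $\mathcal V$ be the span of $1$ and the functions $x^a\sigma^{(j)}(x\pm\frac12)$, for $0\le a\le r$ and $1\le j<r$.

We claim that $g\notin\mathcal V$. Any representation of $g$ in $\mathcal V$ would extend to an identity of meromorphic functions. At each point $-\frac12+(2l+1)\pi i$ with $l\in\mathbb Z$, the function $g$ has a simple pole, $\sigma^{(j)}(x+\frac12)$ has a pole of order $j+1$, and the terms in $x-\frac12$ are analytic. So some $\sigma^{(j)}(x+\frac12)$ must have a nonzero polynomial coefficient. Take the largest such $j$, and one of these points at which its coefficient does not vanish. The representation has a pole of order $j+1\ge2$ there, which is a contradiction.

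Let $q\ne0$ be the residual from the $L^2[0,1]$ projection of $g$ onto $\mathcal V$. It is bounded and integrates to zero, so $1\pm\gamma q$ are positive densities for small $\gamma>0$. Let site 1 have either density and log odds $x+T$. Let site 2 have a uniform covariate and log odds $x-T$.

The coefficient vectors are the same in both cases, and the first derivatives vanish. All other listed summaries of site 1 are integrals of elements of $\mathcal V$, so they also agree. However,
$$\tau=\tfrac12\int_0^1g\,(1\pm\gamma q)-\tfrac12\int_0^1g=\pm\frac\gamma2\int_0^1q^2.\qquad∎$$
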